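\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{invariant}{Invariant}

\title{Maintaining Graph Neural Networks to Absolute Error\\ in Polylogarithmic Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic algorithms for Graph Neural Networks (GNNs) keep node representations current while edges are inserted and deleted. The known push-based guarantees cover only propagation without learned weights, and they allow an error that grows with the degree of the node. Under the standard symmetric normalization, requiring error $\epsilon$ at every node raises their update time to $O(\sqrt{\Delta}/\epsilon)$, where $\Delta$ is the maximum degree.

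We give a randomized algorithm that maintains every representation to absolute error $\epsilon$ in $\widetilde O(1/\epsilon)$ expected amortized time against an oblivious adversary. It applies to every constant-depth graph convolutional network, with learned weights and any Lipschitz activation. It also applies to infinite-depth fixed-point networks with smooth activations such as tanh, even when a learned matrix mixes the features. We show that these hypotheses are needed when the node maps are black boxes. For the normalization $D^{-\beta}AD^{\beta-1}$ with $\beta<1$, the update time must be polynomial in $\Delta$ if $\beta<1/2$, if the algorithm is deterministic, or if the network may be both infinitely deep and non-smooth. Thus the symmetric normalization $\beta=1/2$ is the exact threshold for polylogarithmic maintenance.
\end{abstract}

\section{Introduction}
A Graph Neural Network (GNN) computes a vector for each node by alternating a normalized sum over neighbors with a non-linear map~\cite{KW17}. The graphs on which these models run often change, and a single new edge can alter the vector of every node within a few hops. If the graph has nodes of high degree, this may be most of the graph. One would like to keep all the vectors accurate at a cost per change that barely depends on the size of the graph.

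Two approaches have been developed. Incremental inference systems recompute the affected part of the network exactly~\cite{WLM23,NS25}. They support learned weights, but one update can take time linear in the size of the graph. Push algorithms maintain an approximation and come with bounds on the update time. They were designed for linear propagation~\cite{ZLG16,ZWW22}, and Banihashem, Hajiaghayi, JafariRaviz, Lattanzi and Mittal~\cite{BHJ26} recently extended them to non-linear fixed points. For the weight matrix $W=D^{-\beta}AD^{\beta-1}$, their algorithm has amortized update time $O(1/\epsilon)$ and error $\epsilon\,d(v)^{1-\beta}$ at a node of degree $d(v)$.

That result has two restrictions. The first is that the propagation has no learned weights, and the case of a learned matrix that mixes the features is left open. The second is that the error grows with the degree. Consider $\beta=1/2$, which is used in graph convolutional networks (GCNs) and in the dynamic experiments of \cite{BHJ26}. With the tanh activation, the guarantee says nothing about nodes of degree above $1/\epsilon^2$. Shrinking the tolerance until every node has error $\epsilon$ gives update time $O(\sqrt\Delta/\epsilon)$, where the maximum degree $\Delta$ can be as large as the number of nodes $n$. This leaves a basic question: can the output of an actual GCN be maintained, with small error at every node, in polylogarithmic time per update?

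\paragraph{Our Contributions.}
We show that it can. Let
\[
\Gamma=\Delta^{\max\{0,\,1/2-\beta\}},
\]
so that $\Gamma=1$ for all $\beta\ge 1/2$. We explicitly maintain all node vectors to absolute error $\epsilon$, with high probability, in expected amortized time $\widetilde O(\Gamma/\epsilon)$ after near-linear initialization. The update sequence is arbitrary, but must not depend on the random choices of the algorithm. The result covers two classes of networks.
\begin{itemize}
\item Networks of constant depth with arbitrary Lipschitz node maps, such as ReLU GCNs with any learned weights (Theorem~\ref{thm:main}).
\item Fixed points of contractions with smooth node maps (Corollary~\ref{cor:fixed}). This includes the model of \cite{BHJ26} with tanh, sigmoid, softplus, softsign or ELU, as well as its extension with a learned mixing matrix of norm at most one. The time is polynomial in $1/\alpha$, where $1-\alpha$ is the contraction factor.
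\end{itemize}
Here $\widetilde O$ hides polylogarithmic factors and treats the parameters of the network as constants. To our knowledge, no update time subpolynomial in $n$ was known for either class at $\beta=1/2$.

We complement the algorithm with unconditional lower bounds on the number of evaluations of the node maps (Table~\ref{tab:results}). They show that our bound is tight at constant depth and that polylogarithmic time is impossible for $\beta<1/2$. They also show that the factor $\Delta^{1-\beta}$ paid by the push algorithm is necessary for every deterministic algorithm. Finally, smoothness matters at infinite depth: without it, randomized algorithms can be forced to pay almost the same factor.

\begin{table}[ht]
\centering
\caption{Amortized cost of absolute error $\epsilon$. In the lower bounds, the quantities $\Gamma/\epsilon$ and $\Delta^{1-\beta}/\epsilon$ are capped at $\Delta$. The last bound holds for every $\gamma>0$, with a constant feature dimension that depends on $\gamma$ and $\alpha$.}
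\label{tab:results}
\begin{tabular}{llll}
\toprule
Network & Algorithm & Upper bound & Lower bound\\
\midrule
Fixed point, scalar, Lipschitz & deterministic & $O(\Delta^{1-\beta}/\epsilon)$ \cite{BHJ26} & $\Omega(\Delta^{1-\beta}/\epsilon)$\\
Constant depth, Lipschitz & randomized & $\widetilde O(\Gamma/\epsilon)$ & $\Omega(\Gamma/\epsilon)$\\
Fixed point, smooth & randomized & $\widetilde O(\Gamma/\epsilon)$ & $\Omega(\sqrt{\Gamma/\epsilon})$\\
Fixed point, Lipschitz & randomized & & $\Omega(\Delta^{1-\beta-\gamma})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Techniques.}
Take $\beta=1/2$. After a rescaling, a node of degree $d$ must know the average of its neighbors to accuracy $\epsilon/\sqrt d$. However, the time budget only allows a neighbor to report changes of size about $\epsilon$. We therefore round each message to a grid of width $\epsilon$, shifted independently on each edge. The rounding errors average to $\epsilon/\sqrt d$, and a small change at a node alters only a small fraction of its messages.

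The main difficulty is that the values being rounded are themselves inaccurate. A neighbor $w$ of low degree knows its own value only to accuracy $\epsilon/\sqrt{d(w)}$. These errors are correlated, and the non-linearity makes them biased, so they do not cancel. We remove them by sampling. With probability $1/d(w)$, the receiver of a message from $w$ keeps a private recursive estimator of the error of $w$. This probability is large enough that the added variance matches the rounding variance. It is also small enough that, in expectation, every node hosts equally many estimators, whatever the degree sequence.

Passing an estimator through a Lipschitz map with negligible bias multiplies its variance by a polylogarithmic factor. This is affordable only at small depth. For smooth maps we linearize at the stored value. The linear part creates no bias, and the remainder has a tiny Lipschitz constant on the ball that contains the true value. In a network of depth $L$, the loss per layer then drops to $1+O(1/L)$.

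\paragraph{Related Work.}
The closest work is \cite{BHJ26}, from which we take the normalization and the use of degree-scaled values. Our Lemma~\ref{lem:sens} is a layered form of their bound on the effect of one edge update. Recent local PageRank algorithms~\cite{CWY26,LXYZ26} improve the dependence of push on $\alpha$, but they are linear and keep the degree-scaled error. Randomized propagation for linear models is studied in \cite{WHW21}. Its dynamic version~\cite{ZZW25} maintains a sampling structure and runs the propagation at query time.

Storing random samples and repairing them after each update goes back to the PageRank algorithm of Bahmani, Chowdhury and Goel~\cite{BCG10}. Jayaram et al.~\cite{JLM24} show that it has polylogarithmic update time on undirected graphs against an oblivious adversary. As \cite{BHJ26} point out, that method depends on linearity. Our trees of estimators play the role of its random walks in the non-linear setting.

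Several of our ingredients come from other settings. Rounding with a random shift is dithering~\cite{Rob62}. The square-root saving from unbiased reports is used by Huang, Yi and Zhang~\cite{HYZ12} to track a single distributed sum, and our first lower bound uses a sampling argument similar to theirs. Chen, Zhu and Song~\cite{CZS18} use stored activations as control variates when training GCNs. We remove bias with randomized multilevel Monte Carlo~\cite{RG15,BG15}. Syed and Wang~\cite{SW23} apply that method recursively to nested expectations, at a cost exponential in the depth even for smooth maps.

\paragraph{Relation to other GNN models.}
Our model contains GCN~\cite{KW17}, the propagation of APPNP~\cite{GBG19} and of InstantGNN~\cite{ZWW22}, and the model of \cite{BHJ26}. The weights are arbitrary but stay fixed while the graph changes. Attention and max aggregation are not covered.

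\section{Dynamic Maintenance with Absolute Error}\label{sec:alg}

\subsection{Preliminaries}
The graph $G$ is undirected and unweighted on $n\ge2$ nodes, and every node has a permanent self-loop. We write $N(v)$ for the neighborhood of $v$, which contains $v$, and $d(v)=|N(v)|$. A bound $\Delta\le n$ on all degrees is known. Let $A$ and $D$ be the adjacency and degree matrices, and let $W=D^{-\beta}AD^{\beta-1}$ with $\beta\in[0,1]$. The graph undergoes a fixed sequence of $k\ge 1$ edge insertions and deletions, revealed one at a time. We write $m$ for the initial value of $\sum_v d(v)$.

Node values lie in $\R^F$. We fix $p\in[1,\infty]$ and write $\|\cdot\|$ for the $\ell_p$ norm and its operator norm. A \emph{network of depth $L$} has inputs $s_v\in\R^F$ and maps $f_v^\ell\colon\R^F\to\R^F$, and computes
\begin{equation}
z_v^0=s_v,\qquad z_v^\ell=f_v^\ell\Big(\sum_{w}W_{vw}z_w^{\ell-1}\Big)\quad(1\le \ell\le L).
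\end{equation}
For example, a GCN has $\beta=1/2$ and $f_v^\ell(u)=\mathrm{ReLU}(\Theta^\ell u)$ for learned matrices $\Theta^\ell$. We assume the following.
\begin{itemize}
\item Every $f_v^\ell$ is $K$-Lipschitz, where $K\ge1$.
\item There is a $B\ge1$ such that $\|z_v^\ell\|\le B\,d(v)^{1-\beta}$ on every graph. If all $\|s_v\|$ and $\|f_v^\ell(0)\|$ are at most $B_0$, where $B_0\ge 1$, then induction on \eqref{eq:scaled} below shows that $B=(L+1)K^LB_0$ works.
\end{itemize}
The network is \emph{$H$-smooth} if $K=1$ and every Jacobian $\nabla f_v^\ell$ exists and is $H$-Lipschitz. We work on a real RAM with uniform random numbers. Evaluating a map, or its Jacobian in the smooth case, takes $\poly(F)$ time.

We use the scaled values $x_v^\ell=d(v)^{\beta-1}z_v^\ell$. They satisfy
\begin{equation}\label{eq:scaled}
y_v^\ell=\frac1{d(v)}\sum_{w\in N(v)}x_w^{\ell-1},\qquad x_v^\ell=g_v^\ell(y_v^\ell),\qquad g_v^\ell(y):=d(v)^{\beta-1}f_v^\ell\big(d(v)^{1-\beta}y\big).
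\end{equation}
Each $g_v^\ell$ is $K$-Lipschitz, and $\|x_v^\ell\|,\|y_v^\ell\|\le B$. For layer $0$ we let $f_v^0$ be the constant $s_v$ and put $y_v^0=0$. The first lemma bounds the total effect of one update. All proofs omitted from this section are in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:sens}
Let primes denote quantities after one edge update, and let $V=8LK^LB$. For every layer $\ell$,
\[
\sum_v d'(v)\,\|y_v'^{\ell}-y_v^\ell\|\le V .
\]
Moreover, $d'(v)\,\|g_v'^{\ell}(y)-g_v^\ell(y)\|\le K\|y\|+\|g_v^\ell(y)\|$ for each endpoint $v$ and every $y$.
\end{lemma}

\subsection{The State}
The algorithm has two modes. The \emph{Lipschitz mode} works for every network, and the \emph{smooth mode} works for $H$-smooth networks. Let $\epsilon\in(0,1]$, and let $J=\lceil CL\log(nFKL)\rceil$ for a large absolute constant $C$. We set
\[
(\tau,\kappa)=
\begin{cases}
\big(\epsilon/(K\Gamma),\ 2K\big)&\text{in the Lipschitz mode,}\\[2pt]
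\big(\min\{\epsilon,\ 1/(2HFJL)\}/\Gamma,\ 1/(FJL)\big)&\text{in the smooth mode.}
\end{cases}
\]
The number $\tau$ is the width of the rounding grid. The accuracy required at node $v$ is $\rho_v=\tau/\sqrt{d(v)}$.

For each node and layer we store an \emph{anchor} $a_v^\ell$, which approximates $y_v^\ell$, together with $c_v^\ell=g_v^\ell(a_v^\ell)$. In layer $0$ we have $a_v^0=0$ and $c_v^0=x_v^0$. The anchors should satisfy the following invariant.

\begin{invariant}\label{inv:anchor}
$\|a_v^\ell-y_v^\ell\|\le\rho_v$ for all $v$ and $\ell$.
\end{invariant}

The output at $v$ is $\hat z_v=d(v)^{1-\beta}c_v^L$. Under Invariant~\ref{inv:anchor},
\begin{equation}\label{eq:output}
\|\hat z_v-z_v^L\|\le K\tau\,d(v)^{1/2-\beta}\le\epsilon .
\end{equation}

Near its anchor, we split each map into a linear part and a remainder. Fix $(w,\ell)$ with $\ell\ge1$, and drop these indices. Let $\Lambda=0$ in the Lipschitz mode and $\Lambda=\nabla g(a)$ in the smooth mode. Let $\Pi(y)=a+(y-a)/\max\{1,\|y-a\|/\rho_w\}$ be the radial retraction onto the ball of radius $\rho_w$ around $a$. Define
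\[
h(y)=g(\Pi(y))-g(a)-\Lambda(\Pi(y)-a).
\]

\begin{lemma}\label{lem:split}
We have $\|\Lambda\|\le1$, and $h$ is $\kappa$-Lipschitz on $\R^F$. If $\|a-y_w^\ell\|\le\rho_w$, then $x_w^\ell-c_w^\ell=\Lambda(y_w^\ell-a)+h(y_w^\ell)$.
\end{lemma}

\subsection{Randomized Propagation}
We define two random objects by mutual recursion. A \emph{tracker} of $(v,\ell)$ estimates $y_v^\ell$. A \emph{probe} of $(w,\ell)$ estimates the error $x_w^\ell-c_w^\ell$. All random choices are independent, and no object is shared.

\paragraph{Trackers.} A tracker of $(v,\ell)$, for $\ell\ge1$, has one \emph{slot} for each $w\in N(v)$. We say that this slot \emph{reads} $(w,\ell-1)$. The slot draws an offset $\theta$ and a key $\xi$, both uniform in $[0,1)$. Its \emph{message} is the coordinatewise rounding
\[
q_w=\tau\big\lfloor c_w^{\ell-1}/\tau+\theta\one\big\rfloor .
\]
The slot is \emph{open} if $\xi<1/d(w)$. An open slot holds a probe of $(w,\ell-1)$, whose value we call $Z_w$. The value of the tracker is
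\begin{equation}\label{eq:tracker}
Y=\frac1{d(v)}\Big(\sum_{w\in N(v)}q_w+\sum_{\text{open }w}d(w)\,Z_w\Big).
\end{equation}

\paragraph{Probes.} A probe of $(w,0)$ is empty and has value $0$. A probe of $(w,\ell)$ with $\ell\ge1$ draws a level $j\in\{0,\dots,J\}$, where each $j\ge1$ has probability $p_j=2^{-j}/(JL)$. It holds one tracker of $(w,\ell)$, with value $Y_0$. If $j\ge1$, it holds $2^j$ further trackers of $(w,\ell)$, with values $Y_1,\dots,Y_{2^j}$. Write $\bar Y_i$ for the mean of $Y_1,\dots,Y_{2^i}$. The value of the probe is
\begin{equation}\label{eq:probe}
Z=\Lambda(Y_0-a)+h(Y_0)+\frac{h(\bar Y_j)-h(\bar Y_{j-1})}{p_j},
\end{equation}
where the last term is omitted if $j=0$. In expectation, the last term replaces $h(Y_0)$ by $h(\bar Y_J)$, which has almost no bias.

To state the accuracy of a tracker, put
\[
\nu=(1+F\kappa)^2+(F\kappa J)^2L,\qquad S_\ell=(F^2+4K^2)\,\ell\,\nu^{\ell-1},\qquad S=S_L .
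\]
Here $\nu$ is the factor by which the variance grows in one layer. In both modes $S\le(13F^2K^2J^2L)^L$. Hence, for $C$ large enough,
\begin{equation}\label{eq:J}
2^J\ge 64\,nF^2L^2S .
\end{equation}
In the smooth mode $\nu\le1+4/L$, and so $S=O(F^2L)$.

\begin{lemma}\label{lem:moments}
Fix a graph, and fix anchors that satisfy Invariant~\ref{inv:anchor} in all layers below $\ell$. The value $Y$ of a tracker of $(v,\ell)$ satisfies $\|\E Y-y_v^\ell\|\le\rho_v/(8F)$, and each of its coordinates has variance at most $S\rho_v^2$.
\end{lemma}

For each layer $\ell\ge1$ we keep a \emph{forest} $\Fo^\ell$. For every node $v$, it has $M$ groups of $\lceil256F^2S\rceil$ independent root trackers of $(v,\ell)$, together with everything they hold. Here $M$ is the least odd integer with $nFL(k+1)e^{-M/8}\le(nk)^{-3}$. We write $R=M\lceil256F^2S\rceil$ for the number of roots per node. The \emph{estimate} $\hat y_v^\ell$ is the coordinatewise median of the $M$ group means. The next lemma shows that a forest is spread evenly over the graph.

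\begin{lemma}\label{lem:load}
For every $(w,i)$, a newly built forest contains in expectation at most $3R$ trackers of $(w,i)$, at most $3R\,d(w)$ slots that read $(w,i)$, and at most $3R$ open slots that read $(w,i)$. A probe of $(w,i)$ contains at most $3L\,d(w)$ slots in expectation, counted over all depths.
\end{lemma}

\subsection{Graph Updates}
After an edge update we keep as many of the random choices as possible, subject to a second invariant.

\begin{invariant}\label{inv:forest}
The shape and the random choices of $\Fo^\ell$ are distributed as in a forest newly built on the current graph. Its stored values satisfy \eqref{eq:tracker} and \eqref{eq:probe} for the current anchors.
\end{invariant}

For each $(w,i)$, the forest keeps a list of the trackers of $(w,i)$. It also keeps two balanced search trees of the slots that read $(w,i)$, one ordered by offset and one by key. Suppose a coordinate of $c_w^i$ moves by $\delta$. The offsets for which its rounding changes form an arc of length $\min\{1,|\delta|/\tau\}$ in the circle $[0,1)$. We can therefore list the affected slots without visiting the others. The open slots, and the slots that open or close when $d(w)$ changes, form intervals of keys.

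Each tracker stores a dictionary of its slots and the sum in \eqref{eq:tracker}. Each probe stores $Y_0$ and the two means in \eqref{eq:probe}. A change in one slot thus reaches its root with $O(L)$ evaluations. Algorithm~\ref{alg:forest} repairs a forest. Creating or opening a slot builds its contents with new randomness, on the new graph and with the current anchors. Removing or closing a slot discards its contents.

\begin{algorithm}[H]
\caption{\textsc{UpdateForest}$(\Fo^\ell,u_1,u_2)$}\label{alg:forest}
\begin{algorithmic}[1]
\REQUIRE Updated edge $\{u_1,u_2\}$, old and new degrees $d,d'$, updated anchors in the layers below $\ell$
\FOR{$i=\ell$ down to $1$}
\STATE In each remaining old tracker of $(u_1,i)$, create or remove the slot for $u_2$, and vice versa
\STATE For $w\in\{u_1,u_2\}$, open or close each remaining old slot that reads $(w,i-1)$ and has its key between $1/d(w)$ and $1/d'(w)$
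\ENDFOR
\FOR{each $(w,i)$ with $i<\ell$ such that $a_w^i$ or $d(w)$ has changed}
\STATE Re-evaluate the slots that read $(w,i)$ and are open or have a changed message
\ENDFOR
\STATE Carry every change to its root, and recompute the affected estimates $\hat y_v^\ell$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:forest}
\textsc{UpdateForest} preserves Invariant~\ref{inv:forest}. The shapes and random choices of the $L$ forests evolve independently of one another.
\end{lemma}

\subsection{Dynamic Algorithm}
Algorithm~\ref{alg:main} processes the layers in order. It moves an anchor only when the estimate has drifted far from it.

\begin{algorithm}[H]
\caption{Dynamic Maintenance}\label{alg:main}
\begin{algorithmic}[1]
\STATE Evaluate the network on the initial graph, set $a_v^\ell\leftarrow y_v^\ell$, and build $\Fo^1,\dots,\Fo^L$
\FOR{each update of an edge $\{u_1,u_2\}$}
\STATE Apply the update, and recompute $c_{u_1}^\ell,c_{u_2}^\ell$ for all $\ell$ with the new degrees
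\FOR{$\ell=1$ to $L$}
\STATE \textsc{UpdateForest}$(\Fo^\ell,u_1,u_2)$
\FOR{each $v$ such that $\hat y_v^\ell$ or $d(v)$ has changed}
\STATE \textbf{if} $\|\hat y_v^\ell-a_v^\ell\|>3\rho_v/4$ \textbf{then} \emph{reset}: $a_v^\ell\leftarrow\hat y_v^\ell$ and $c_v^\ell\leftarrow g_v^\ell(a_v^\ell)$
\ENDFOR
\ENDFOR
\STATE Rewrite $\hat z_v$ for each $v$ such that $c_v^L$ or $d(v)$ has changed
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call layer $\ell$ \emph{accurate} if $\|\hat y_v^\ell-y_v^\ell\|\le\rho_v/4$ for every $v$, both initially and after every update. Layer $0$ is accurate by convention.

\begin{lemma}\label{lem:correct}
An accurate layer satisfies Invariant~\ref{inv:anchor} after every update. With probability at least $1-(nk)^{-3}$, all layers are accurate.
\end{lemma}

\subsection{Time Analysis}
We first bound the movement of the anchors, using one potential for each layer:
\[
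\Psi^\ell=\sum_v d(v)\,\|a_v^\ell-y_v^\ell\| .
\]
An update raises $\Psi^\ell$ by $O(V)$, and a reset lowers it in proportion to the degree times the distance moved. The potential compares the anchors with the true values, so the fluctuations of the estimates do not enter the bound. Let $r_t^\ell$ be the number of resets in layer $\ell$ during update $t$. Let $\mu_t^\ell=\sum_v d'(v)\|c_v'^{\ell}-c_v^\ell\|$ be the weighted change of the values $c_v^\ell$ over that whole update.

\begin{lemma}\label{lem:anchors}
If layer $\ell$ is accurate, then $\sum_t r_t^\ell\le8kV/\tau$ and $\sum_t\mu_t^\ell\le7kKV$.
\end{lemma}

Next we bound the work that these changes cause in a forest. We count time in \emph{steps}, each of which takes $\poly(F,L,\log(nkK))$ time.

\begin{lemma}[Cost of one edge update]\label{lem:one}
Condition on all random choices ever made by $\Fo^1,\dots,\Fo^{\ell-1}$. The expected number of steps spent on layer $\ell$ during update $t$ is
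\[
O\Big(RL^2+R\sum_{i<\ell}\big(r_t^i+F\mu_t^i/\tau\big)\Big).
\]
It is also $O(RLn^2)$.
\end{lemma}

Summing over the updates gives our main result.

\begin{theorem}[Total cost]\label{thm:main}
For every fixed sequence of $k$ updates, with probability at least $1-(nk)^{-3}$, Algorithm~\ref{alg:main} maintains $\|\hat z_v-z_v^L\|\le\epsilon$ for all nodes at all times. Its expected total time is at most
\begin{enumerate}
\item[(a)] $(2FKL\log(nk))^{O(L)}\cdot\big(m+kB\Gamma/\epsilon\big)$ for every network, in the Lipschitz mode;
\item[(b)] $\poly(F,L,\log(nk))\cdot\big(m+kB\Gamma\,(H+1/\epsilon)\big)$ for every $H$-smooth network, in the smooth mode.
\end{enumerate}
\end{theorem}

Since (b) is polynomial in the depth, it extends to infinite depth. A \emph{fixed-point network} has $(1-\alpha)$-Lipschitz maps $f_v$ with $\|f_v(0)\|\le B_0$, where $\alpha\in(0,1)$ and $B_0\ge1$. Its output is the unique solution of $z_v^*=f_v\big(\sum_wW_{vw}z_w^*\big)$.

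\begin{corollary}\label{cor:fixed}
Suppose every $\nabla f_v$ is $H$-Lipschitz. With probability at least $1-(nk)^{-3}$, all $z_v^*$ can be maintained to absolute error $\epsilon$ at all times, in expected total time
\[
\poly\big(F,1/\alpha,\log(nkB_0/\epsilon)\big)\cdot\big(m+kB_0\Gamma\,(H+1/\epsilon)\big).
\]
\end{corollary}

In particular, the corollary applies to $f_v(u)=\phi(\alpha s_v+(1-\alpha)\Theta u)$, where $\|\Theta\|\le1$ and $\phi$ is a coordinatewise $1$-Lipschitz activation with an $H$-Lipschitz derivative. The model of \cite{BHJ26} is the case $\Theta=I$. The bound does not get worse as long as $H\le1/\epsilon$. It therefore also covers networks that use ReLU or hard tanh averaged over a window $[-\epsilon,\epsilon]$. The guarantee then refers to the network with the averaged activation.

\section{Lower Bounds}\label{sec:lb}
Both our algorithm and that of \cite{BHJ26} use the node maps only by evaluating them. We prove lower bounds for all algorithms of this kind. An \emph{evaluation} returns the value of one map at one point, and also its Jacobian in the smooth case. All other computation is free. The algorithm starts from the graph that has only self-loops. For each node and time, its output must be within $\epsilon$ with probability at least $2/3$. Its \emph{cost} is $1+X/(n+k)$, where $X$ is the expected total number of evaluations, including those made during initialization. In this section $\alpha\in(0,1)$ is fixed and $\Delta$ is sufficiently large.

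\begin{theorem}[Normalization and randomness]\label{thm:lb1}
Let $\beta\in[0,1]$, $\epsilon\in(0,1]$ and $F=1$. The following hold for networks of depth $3$ with $K=1$ and $B=2$, and also for fixed-point networks with $B_0=2$.
\begin{enumerate}
\item[(a)] Every algorithm has cost $\Omega(\min\{\Delta,\Gamma/\epsilon\})$ on some instance.
\item[(b)] Every deterministic algorithm has cost $\Omega(\min\{\Delta,\Delta^{1-\beta}/\epsilon\})$ on some instance.
\end{enumerate}
If the maps must have $1$-Lipschitz derivatives, then the square roots of these bounds hold.
\end{theorem}

\begin{theorem}[Smoothness]\label{thm:lb2}
For every $\beta\in[0,1)$ and $\gamma>0$ there is a constant $F$ with the following property. For fixed-point networks on $(\R^F,\ell_\infty)$ with $B_0=2$, every algorithm with error $\epsilon=1$ has cost $\Omega(\Delta^{1-\beta-\gamma})$ on some instance.
\end{theorem}

The instances have $n=\widetilde O(\Delta^2)$ nodes, so a cost polynomial in $\Delta$ is also polynomial in $n$.

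\begin{proof}[Proof sketch]
We arrange nodes in a grid with $U$ rows and $Q$ columns. Using $2Q$ updates, we shift the input of all $UQ$ cells by $\Theta(1/U)$. Each cell then emits a new hidden symbol with amplitude $\Theta(1/U)$. If the output of a row cannot be found without reading many of its cells, the cost is about $U$. For Theorem~\ref{thm:lb1}, each row adds up random signs. For Theorem~\ref{thm:lb2}, each row decodes a recursive secret sharing~\cite{Sha79} of one symbol. Each level of decoding loses a fixed factor in amplitude, while the number of shares per level can be an arbitrarily large constant. Appendix~\ref{app:lb} gives the full proofs.
\end{proof}

\section{Conclusion}
Under the symmetric normalization, constant-depth GCNs and smooth fixed-point networks can be maintained to absolute error $\epsilon$ in $\widetilde O(1/\epsilon)$ amortized time. For black-box node maps and $\beta<1$, such a bound requires $\beta\ge1/2$, randomization, and a restriction on the depth or on the maps.

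The results have three limitations. The algorithm assumes an oblivious adversary. Its polylogarithmic overhead is large, and we have not implemented it. The lower bounds use node-dependent black-box maps, so they do not rule out faster algorithms for one particular activation. In particular, we do not know whether the scalar fixed point with exact ReLU or hard tanh can be maintained in polylogarithmic time at $\beta=1/2$.

\begin{thebibliography}{WHW+21}
\bibitem[BCG10]{BCG10} B. Bahmani, A. Chowdhury, and A. Goel. Fast incremental and personalized PageRank. \emph{Proc. VLDB Endow.}, 4(3), 2010.
\bibitem[BG15]{BG15} J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
\bibitem[BHJ+26]{BHJ26} K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, and D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.
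\bibitem[CWY26]{CWY26} G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem[CZS18]{CZS18} J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. \emph{ICML}, 2018.
\bibitem[GBG19]{GBG19} J. Gasteiger, A. Bojchevski, and S. G\"unnemann. Predict then propagate: Graph neural networks meet personalized PageRank. \emph{ICLR}, 2019.
\bibitem[HYZ12]{HYZ12} Z. Huang, K. Yi, and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. \emph{PODS}, 2012.
\bibitem[JLM+24]{JLM24} R. Jayaram, J. {\L}acki, S. Mitrovi\'c, K. Onak, and P. Sankowski. Dynamic PageRank: Algorithms and lower bounds. \emph{ICALP}, 2024.
\bibitem[KW17]{KW17} T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
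\bibitem[LXYZ26]{LXYZ26} R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.
\bibitem[NS25]{NS25} P. Naman and Y. Simmhan. Ripple: Scalable incremental GNN inferencing on large streaming graphs. \emph{ICDCS}, 2025.
\bibitem[RG15]{RG15} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.
\bibitem[Rob62]{Rob62} L. Roberts. Picture coding using pseudo-random noise. \emph{IRE Trans. Inform. Theory}, 8(2), 1962.
\bibitem[Sha79]{Sha79} A. Shamir. How to share a secret. \emph{Commun. ACM}, 22(11), 1979.
\bibitem[SW23]{SW23} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. \emph{ICML}, 2023.
\bibitem[WHW+21]{WHW21} H. Wang, M. He, Z. Wei, S. Wang, Y. Yuan, X. Du, and J.-R. Wen. Approximate graph propagation. \emph{KDD}, 2021.
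\bibitem[WLM23]{WLM23} D. Wu, Z. Li, and T. Mitra. InkStream: Real-time GNN inference on streaming graphs via incremental update. arXiv:2309.11071, 2023.
\bibitem[ZLG16]{ZLG16} H. Zhang, P. Lofgren, and A. Goel. Approximate personalized PageRank on dynamic graphs. \emph{KDD}, 2016.
\bibitem[ZWW+22]{ZWW22} Y. Zheng, H. Wang, Z. Wei, J. Liu, and S. Wang. Instant graph neural networks for dynamic graphs. \emph{KDD}, 2022.
\bibitem[ZZW+25]{ZZW25} Z. Zhao, Z. Zhang, H. Wang, J. Gan, Z. Bao, and J. Qi. Approximate graph propagation revisited: Dynamic parameterized queries, tighter bounds and dynamic updates. arXiv:2509.10036, 2025.
\end{thebibliography}

\appendix

\section{Omitted Proofs of Section~\ref{sec:alg}}\label{app:alg}
The proofs follow the order of the main text. Table~\ref{tab:params} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation of Section~\ref{sec:alg}.}\label{tab:params}
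\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$L,\ F$ & Depth and feature dimension.\\
$K,\ H,\ B$ & Lipschitz constant, smoothness, and bound on the scaled values.\\
$x,\ y,\ g$ & Scaled value, neighborhood average, and scaled map.\\
$a,\ c,\ \hat y$ & Anchor, its image under $g$, and the estimate of $y$.\\
$\tau,\ \rho_v$ & Grid width, and the accuracy $\tau/\sqrt{d(v)}$ required at $v$.\\
$\Lambda,\ h,\ \kappa$ & Linear part, remainder, and Lipschitz constant of the remainder.\\
$J,\ \nu,\ S$ & Highest probe level, variance growth per layer, and total variance factor.\\
$R,\ V$ & Roots per node in a forest, and the bound of Lemma~\ref{lem:sens}.\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $v$ be an endpoint, and put $r=(d'(v)/d(v))^{1-\beta}$. Dropping indices, we have $g'(y)=g(ry)/r$, so
\[
\|g'(y)-g(y)\|\le\frac{\|g(ry)-g(y)\|}{r}+\Big|1-\frac1r\Big|\,\|g(y)\|\le\Big|1-\frac1r\Big|\big(K\|y\|+\|g(y)\|\big).
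\]
Since $0\le1-\beta\le1$, we have $|1-1/r|\le|1-d(v)/d'(v)|=1/d'(v)$. This proves the second claim.

Let $P_\ell=\sum_vd'(v)\|y_v'^\ell-y_v^\ell\|$ and $X_\ell=\sum_vd'(v)\|x_v'^\ell-x_v^\ell\|$. The map $g_v^\ell$ changes only at the two endpoints, so the second claim gives $X_\ell\le KP_\ell+4KB$. Next,
\[
d'(v)\big(y_v'^{\ell+1}-y_v^{\ell+1}\big)=\sum_{w\in N'(v)}\big(x_w'^\ell-x_w^\ell\big)+e_v .
\]
Here $e_v=\pm(x_u^\ell-y_v^{\ell+1})$ if the updated edge is $\{u,v\}$, and $e_v=0$ if $v$ is not an endpoint. Each $w$ lies in $d'(w)$ of the sets $N'(v)$. Hence $P_{\ell+1}\le X_\ell+4B\le KP_\ell+8KB$. As $P_0=0$, we get $P_\ell\le8\ell K^\ell B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The retraction $\Pi$ is $2$-Lipschitz. To see this, normalize to $a=0$ and $\rho_w=1$. Put $r=\max\{1,\|y\|\}$ and $r'=\max\{1,\|y'\|\}$. Then
\[
\Big\|\frac yr-\frac{y'}{r'}\Big\|\le\frac{\|y-y'\|}{r}+\frac{\|y'\|\,|r-r'|}{rr'}\le2\|y-y'\|.
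\]
In the Lipschitz mode, $h$ is therefore $2K$-Lipschitz.

In the smooth mode $g$ is $1$-Lipschitz, so $\|\Lambda\|\le1$. The Jacobian of $g$ is $Hd(w)^{1-\beta}$-Lipschitz. On the ball of radius $\rho_w$ around $a$, the map $y\mapsto g(y)-\Lambda y$ thus has Lipschitz constant at most
\[
Hd(w)^{1-\beta}\rho_w=H\tau\,d(w)^{1/2-\beta}\le H\tau\Gamma\le\kappa/2 .
\]
Composing with $\Pi$ shows that $h$ is $\kappa$-Lipschitz. The last claim holds because $\Pi$ fixes every point of the ball.
\end{proof}

For the next two proofs, define $\var X=\sup_u\Var\langle u,X\rangle$, where $u$ ranges over the unit ball of the dual norm. We use the following elementary facts.
\begin{itemize}
\item $\sqrt{\var}$ satisfies the triangle inequality, and $\var$ is subadditive on independent summands.
\item $\var(\Lambda X)\le\|\Lambda\|^2\var X$, and $\var X\le\E\|X-x_0\|^2$ for every fixed $x_0$.
\item Each coordinate of $X$ has variance at most $\var X$. Since $\|\cdot\|\le\|\cdot\|_1$, it follows that $\E\|X-\E X\|^2\le F^2\var X$.
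\end{itemize}

\begin{lemma}\label{lem:probe}
Suppose $\|a_w^\ell-y_w^\ell\|\le\rho_w$, and a tracker of $(w,\ell)$ satisfies $\|\E Y-y_w^\ell\|\le b$ and $\var Y\le\sigma^2$. Then a probe of $(w,\ell)$ satisfies
\[
\var Z\le\nu\sigma^2,\qquad\|\E Z-(x_w^\ell-c_w^\ell)\|\le\sqrt\nu\,\big(b+2^{-J/2}\sigma\big).
\]
\end{lemma}

\begin{proof}
We have $\var h(Y_0)\le\E\|h(Y_0)-h(\E Y)\|^2\le\kappa^2F^2\sigma^2$. So the sum of the first two terms of \eqref{eq:probe} has $\var$ at most $(1+F\kappa)^2\sigma^2$. The third term is independent of $Y_0$. For a fixed $j\ge1$, the vector $\bar Y_j-\bar Y_{j-1}$ has mean zero. It is a sum of $2^j$ independent trackers with coefficients $\pm2^{-j}$, so its $\var$ is at most $2^{-j}\sigma^2$. The expected squared norm of the third term is therefore at most
\[
\sum_{j=1}^J\frac{\kappa^2F^2\,2^{-j}\sigma^2}{p_j}=(F\kappa J)^2L\sigma^2 .
\]
This proves the variance bound.

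Averaging over $j$ makes the third term telescope, which gives $\E Z=\Lambda(\E Y-a)+\E h(\bar Y_J)$. By Lemma~\ref{lem:split}, its distance from $x_w^\ell-c_w^\ell$ is at most
\[
b+\kappa\,\E\|\bar Y_J-y_w^\ell\|\le(1+\kappa)b+\kappa F2^{-J/2}\sigma .
\]
The claim follows from $1+F\kappa\le\sqrt\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $b_i=(i-1)2^{-J/2}\sqrt{S_i}\,\tau$. By \eqref{eq:J}, for all $i\le L$ and all nodes $w$,
\begin{equation}\label{eq:bias}
b_i\le\frac{\tau}{8F\sqrt n}\le\frac{\rho_w}{8F}.
\end{equation}
We show by induction on $i\le\ell$ that every tracker of $(v,i)$ satisfies
\[
\|\E Y-y_v^i\|\le b_i,\qquad\var Y\le S_i\rho_v^2 .
\]
A message has $\E q_w=c_w^{i-1}$. Each of its coordinates is within $\tau$ of its mean, so $\var q_w\le F^2\tau^2$. For $i=1$ all probes vanish and $c_w^0=x_w^0$. Hence $\E Y=y_v^1$ and $\var Y\le F^2\rho_v^2$.

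Now take a tracker of $(v,i+1)$. By Lemma~\ref{lem:probe} with $\sigma^2=S_i\rho_w^2\le S_i\tau^2$, and since $\nu S_i\le S_{i+1}$, a probe of $(w,i)$ satisfies
\[
\var Z_w\le\nu S_i\rho_w^2,\qquad\|\E Z_w-(x_w^i-c_w^i)\|\le b_{i+1}.
\]
The slot for $w$ is open with probability $1/d(w)$, so its expected contribution to the sum in \eqref{eq:tracker} is $c_w^i+\E Z_w$. Averaging over $w\in N(v)$ gives the bias bound.

Invariant~\ref{inv:anchor} gives $\|x_w^i-c_w^i\|\le K\rho_w$. With \eqref{eq:bias}, this yields $\|\E Z_w\|\le2K\rho_w$. Therefore
\[
\var\big(\one[\text{open}]\,d(w)Z_w\big)\le d(w)\big(\var Z_w+\|\E Z_w\|^2\big)\le(\nu S_i+4K^2)\,\tau^2,
\]
where the degree cancels because $d(w)\rho_w^2=\tau^2$. All messages and probe terms are independent. Hence
\[
\var Y\le\frac{(F^2+4K^2+\nu S_i)\,\tau^2}{d(v)}\le S_{i+1}\rho_v^2 .
\]
This completes the induction, and the lemma follows from \eqref{eq:bias}.
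\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
A probe of $(w,i)$ with $i\ge1$ holds $1+\sum_{j=1}^J2^jp_j=1+1/L$ trackers in expectation. Let $T_i(w)$ be the expected number of trackers of $(w,i)$ in $\Fo^\ell$. Then $T_\ell(w)=R$, and for $1\le i<\ell$,
\[
T_i(w)=\frac{1+1/L}{d(w)}\sum_{v\in N(w)}T_{i+1}(v).
\]
By induction, $T_i(w)=R(1+1/L)^{\ell-i}\le3R$. Each tracker of $(v,i+1)$ with $v\in N(w)$ has one slot that reads $(w,i)$, and that slot is open with probability $1/d(w)$. This gives the next two bounds.

Let $P_i(w)$ be the expected number of slots in a probe of $(w,i)$. Then $P_0=0$ and
\[
P_i(w)=(1+1/L)\sum_{u\in N(w)}\Big(1+\frac{P_{i-1}(u)}{d(u)}\Big).
\]
By induction, $P_i(w)=d(w)\sum_{r=1}^i(1+1/L)^r\le3L\,d(w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
Identify a possible slot by its \emph{address}: the root, followed by the neighbors and tracker indices along the path to it. Let $\omega$ be a table that gives every address an independent offset, key and level. For any graph $G$, building the forest with the entries of $\omega$ gives a forest $\Fo(G,\omega)$ with the correct distribution.

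Suppose the graph changes from $G$ to $G'$, and \textsc{UpdateForest} reads its new random choices from $\omega$. It then turns $\Fo(G,\omega)$ into exactly $\Fo(G',\omega)$. Conditioned on $\Fo(G,\omega)$, the unused entries of $\omega$ are independent and have their original distribution. Drawing them afresh is therefore equivalent. By induction on time, the forests before and after any update have the joint distribution of
\begin{equation}\label{eq:coupling}
\big(\Fo(G,\omega),\ \Fo(G',\omega)\big).
\end{equation}
No change of shape and no random choice depends on an anchor, and the update sequence is fixed. So the forests evolve independently.

It remains to check the values. The term of a surviving slot that reads $(w,i)$ can change only in four ways: its message changes, it opens or closes, it is open and $a_w^i$ or $d(w)$ changes, or a tracker that it holds changes value. The slot set and the normalization of a surviving tracker change only at the endpoints. The algorithm handles each of these cases.
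\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
In an accurate layer, $\|\hat y_v^\ell-a_v^\ell\|\le3\rho_v/4$ holds initially because $a_v^\ell=y_v^\ell$. The algorithm restores this inequality whenever $\hat y_v^\ell$ or $\rho_v$ changes. Together with accuracy, it gives Invariant~\ref{inv:anchor}.

Condition on all random choices of the forests below $\ell$, and suppose that their layers are accurate. The anchors of those layers are then fixed at all times and satisfy Invariant~\ref{inv:anchor}. By Lemma~\ref{lem:forest}, we may apply Lemma~\ref{lem:moments} to the roots of $\Fo^\ell$ at any one time. By Chebyshev's inequality, a coordinate of a group mean is more than $\rho_v/(8F)$ from its expectation with probability at most $1/4$. By Hoeffding's inequality and the bias bound, the median is more than $\rho_v/(4F)$ from the true coordinate with probability at most $e^{-M/8}$. If this happens in no coordinate, then $\|\hat y_v^\ell-y_v^\ell\|\le\rho_v/4$.

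So $\ell$ is the first inaccurate layer with probability at most $nF(k+1)e^{-M/8}$. Summing over $\ell$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
We drop the index $\ell$. Initially $\Psi=0$. Consider an update, first with the anchors held fixed. At most two degrees grow, each by one, and $\|a_v-y_v\|\le\tau$. By Lemma~\ref{lem:sens}, the potential grows by at most $2\tau+V\le2V$.

Now consider a reset that moves $a_v$ by a distance $\delta>3\rho_v/4$. By accuracy, the distance from $a_v$ to $y_v$ is at least $\delta-\rho_v/4$ before the reset and at most $\rho_v/4$ after it. So $\Psi$ drops by at least $d(v)(\delta-\rho_v/2)\ge d(v)\delta/3$. Since $\Psi\ge0$, the sum of $d(v)\delta$ over all resets is at most $6kV$. Each term is at least $3\tau/4$, so there are at most $8kV/\tau$ resets.

The resets contribute at most $6kKV$ to $\sum_t\mu_t$. By the second claim of Lemma~\ref{lem:sens}, the change of degree at an endpoint contributes at most $K(B+\tau)+(B+K\tau)\le4KB$. The total is at most $6kKV+8kKB\le7kKV$.
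\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
A forest never has more than $RLn^{L+1}(2^J+1)^L$ slots, so an operation on a search tree takes one step. Creating, discarding or re-evaluating one slot also takes one step. This includes carrying the change to the root, recomputing the median and testing the anchor. Each pair $(w,i)$ with a changed anchor or degree costs one more step for its range searches. By Lemma~\ref{lem:forest}, the old and new forests have the distribution \eqref{eq:coupling}, also under our conditioning. Both have $O(RLn^2)$ slots in expectation by Lemma~\ref{lem:load}, which gives the second bound.

\emph{Changes of shape.} In expectation, $O(RL)$ surviving trackers sit at the endpoints, and each gains or loses one slot. Every other new slot lies in a new probe that is attached to a surviving tracker. Such a probe is a probe of $(w,i)$ for an endpoint $w$. There are at most $3R/d'(w)$ of them in expectation, for the following reasons.
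\begin{itemize}
\item In an insertion, the probe is attached to a new slot of a tracker at the other endpoint. There are at most $3R$ such trackers in expectation, and the slot is open with probability $1/d'(w)$.
\item In a deletion, it is attached to an old slot with key in $[1/d(w),1/d'(w))$. The expected number of these slots is at most $3R\,d(w)\big(1/d'(w)-1/d(w)\big)=3R/d'(w)$.
\end{itemize}
Each of these probes is built with new randomness and has at most $3L\,d'(w)$ slots in expectation. Summing over the endpoints and layers gives $O(RL^2)$ created or opened slots. Exchanging $G$ and $G'$ in \eqref{eq:coupling} gives the same bound for discarded or closed slots.

\emph{Changes of value.} At most $r_t^i+2$ nodes have a changed anchor or degree in layer $i$. Each is read by at most $3R$ open slots in expectation. The values $c_w^i$ and $c_w'^i$ are fixed by the conditioning, and the offsets are independent of the shapes of both forests. A surviving slot that reads $(w,i)$ therefore changes its message with probability at most $F\|c_w'^i-c_w^i\|/\tau$. There are at most $3R\,d'(w)$ such slots in expectation. So at most $3RF\mu_t^i/\tau$ messages from layer $i$ change in expectation. Adding these bounds proves the lemma.
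\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error guarantee follows from Lemma~\ref{lem:correct} and \eqref{eq:output}. By Lemma~\ref{lem:load}, initialization takes $O(RL^2m)$ steps in expectation.

Fix $\ell$ and condition on the forests below it. If their layers are accurate, then Lemmas~\ref{lem:anchors} and~\ref{lem:one}, together with $V\ge L$ and $\tau\le1$, bound the expected work on layer $\ell$ over all updates by $O(kRLFKV/\tau)$ steps. Otherwise the expected work is $O(kRLn^2)$ steps, and this case has probability at most $(nk)^{-3}$. The expected total is thus
\[
O\big(RL^2(m+kFKV/\tau)\big)\text{ steps},\qquad\text{where } R=O(F^2S\log(nkFL)),\quad V=8LK^LB .
\]
In the Lipschitz mode, $S\le(13F^2K^2J^2L)^L$ and $1/\tau=K\Gamma/\epsilon$. In the smooth mode, $K=1$, $S=O(F^2L)$ and $1/\tau\le\Gamma(1/\epsilon+2HFJL)$. Substituting gives (a) and (b).
\end{proof}

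\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
In the scaled values \eqref{eq:scaled}, one round of propagation is a $(1-\alpha)$-contraction for the norm $\max_v\|x_v\|$. It maps the ball of radius $B=B_0/\alpha$ into itself. So the fixed point is unique and lies in this ball, as do all iterates started at $0$. After $L$ iterations,
\[
\|z_v^L-z_v^*\|\le d(v)^{1-\beta}(1-\alpha)^LB\le ne^{-\alpha L}B .
\]
For $L=\lceil\alpha^{-1}\ln(2nB/\epsilon)\rceil$, this is at most $\epsilon/2$. The iterates form an $H$-smooth network of depth $L$. Apply Theorem~\ref{thm:main}(b) to it with error $\epsilon/2$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lb}}\label{app:lb}
Both proofs use the same update sequence. Let $U,Q\ge1$ be integers, and put $\lambda=1-\alpha$. There are $Q$ \emph{columns} and $UQ$ \emph{cells} $(i,j)$, with $i\le U$ and $j\le Q$. Column $j$ is adjacent to all cells $(i,j)$. Each column also owns $U$ \emph{zero-leaves} and $U$ \emph{one-leaves}, and is at first adjacent to its zero-leaves. Each proof adds further nodes, so that every cell has exactly one more neighbor.

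The sequence first inserts all these edges and then runs $U$ rounds. In each round, every column deletes its edge to one zero-leaf and inserts an edge to a new one-leaf. At the end of round $t$, every column has degree $2U+1$ and is adjacent to $t$ one-leaves. Cells have degree $3$, and attached leaves have degree $2$. We examine the outputs only at the ends of rounds. We specify the scaled maps $g_v$ for the degrees at those times, taking degree $2$ for all leaves. By \eqref{eq:scaled}, this determines maps $f_v$ with the same Lipschitz constants.

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Add $U$ \emph{rows}, where row $i$ is adjacent to all cells $(i,j)$. Then $n+k\le10UQ$, and the maximum degree is $\max\{2U+1,Q+1\}$. The hidden data are signs $\sigma_{ijt}\in\{\pm1\}$, one for each cell and round.

\emph{The fixed-point network.} The leaves have the constant maps $0$ and $1$. Rows and columns have $g(y)=\lambda y$. Let $\delta=\lambda/(3(2U+1-\lambda))$. The map of cell $(i,j)$ equals $\eta\sigma_{ijt}$ on the interval $I_t=[t\delta-\delta/4,\,t\delta+\delta/4]$, for $t=1,\dots,U$. It is constant before $I_1$ and after $I_U$. Between consecutive intervals it follows a rescaled copy of the curve $3u^2-2u^3$ on $[0,1]$. Its derivative is then bounded by $6\eta/\delta$ and is $(48\eta/\delta^2)$-Lipschitz. We take $\eta=\lambda\delta/6$ in the general case and $\eta=\lambda\delta^2/48$ in the smooth case. All maps are $\lambda$-Lipschitz, and in the smooth case their derivatives are $1$-Lipschitz.

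Consider the fixed point at the end of round $t$. Every cell has $|x_{ij}|\le\eta$. Solving the equations of the columns and rows, including their self-loops, gives
\[
x_{\mathrm{col}\,j}=\frac{\lambda\,(t+\sum_ix_{ij})}{2U+1-\lambda},\qquad x_{\mathrm{row}\,i}=\frac{\lambda\sum_jx_{ij}}{Q+1-\lambda}.
\]
Hence $|x_{\mathrm{col}\,j}-3t\delta|\le\eta$ and $|x_{\mathrm{row}\,i}|\le\eta$. The input of cell $(i,j)$ is $(x_{\mathrm{col}\,j}+x_{\mathrm{row}\,i}+x_{ij})/3$. It is within $\eta\le\delta/4$ of $t\delta$, so $x_{ij}=\eta\sigma_{ijt}$. Therefore
\begin{equation}\label{eq:row}
z_{\mathrm{row}\,i}=\zeta\sum_j\sigma_{ijt}\quad\text{for a known number }\zeta\ge\lambda\eta\,Q^{-\beta}/2 .
\end{equation}

\emph{The network of depth $3$.} Use the same maps with $\lambda=1$ and $\delta=1/(3(2U+1))$. The input $s_v$ is $2^{1-\beta}$ at the one-leaves and $0$ elsewhere. The columns apply their maps in layer $1$, the cells in layer $2$, and the rows in layer $3$. All other maps are zero. The input of each cell is then exactly $t\delta$, and \eqref{eq:row} holds again.

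\emph{Counting evaluations.} Let $e=1$ in the general case and $e=2$ in the smooth case, so that $\eta=\Theta(U^{-e})$. By \eqref{eq:row}, a correct output at row $i$ after round $t$ determines $\sum_j\sigma_{ijt}$ to within
\[
\mathrm{err}=C_\alpha\,\epsilon\,U^eQ^\beta ,
\]
where $C_\alpha$ depends only on $\alpha$. An evaluation depends on at most two signs, which we reveal to the algorithm. We call the $Q$ signs with the same $(i,t)$ a \emph{block}. There are $U^2$ blocks.

For (a), choose the signs independently and uniformly. Suppose $Q\ge100$ and $\mathrm{err}\le\sqrt Q/10$. Given everything the algorithm has seen, the unrevealed signs are still independent and uniform. Suppose at least $Q/2$ signs of block $(i,t)$ are unrevealed at the end of round $t$. Their sum takes any one value with probability at most $\sqrt{2/Q}$. An interval of length $\sqrt Q/5$ contains at most $\sqrt Q/10+1\le\sqrt Q/5$ integers of a given parity. So in this case the output is correct with probability at most $\sqrt2/5<1/3$.

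Thus, for each block, more than $Q/2$ signs are revealed with probability at least $1/3$. The expected number of evaluations is at least $U^2Q/12$, and the cost is at least $U/120$ for some choice of signs. Take $Q=\Delta-1$ if $\beta<1/2$, and $Q=100$ otherwise. Let $U$ be the largest integer with $2U+1\le\Delta$ and $\mathrm{err}\le\sqrt Q/10$. Then $U^e=\Omega(\min\{\Delta,\Gamma/\epsilon\})$. If no positive $U$ qualifies, the claimed bound is a constant and holds trivially.

For (b), suppose $\mathrm{err}\le Q/4$. If at least $Q/2$ signs of block $(i,t)$ are unrevealed at the end of round $t$, set them all to $+1$ or all to $-1$. The two executions agree up to that time, but the two sums differ by at least $Q$. One of the outputs is therefore wrong. So more than $Q/2$ signs of every block are revealed, and the cost is at least $U/40$. Take $Q=\Delta-1$ and the largest $U$ with $2U+1\le\Delta$ and $\mathrm{err}\le Q/4$. As before, $U^e=\Omega(\min\{\Delta,\Delta^{1-\beta}/\epsilon\})$ unless the claim is trivial.
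\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
We may assume $\gamma<1-\beta$. Put $c=\lambda^2/18$. Choose an odd prime $q$ such that $b=q-1$ satisfies $b^\gamma\ge4/c$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree at most $b/2$, and let $F=3|\mathcal P|$. Let $r$ be the largest integer with $2b^r+1\le\Delta$, and set
\[
Q=b^r=\Theta(\Delta),\qquad U=\lfloor c^{r+1}Q^{1-\beta}/2\rfloor .
\]
Since $c^r\ge Q^{-\gamma}$, we have $U\ge1$ for large $\Delta$. Also $2U+1\le\Delta$.

\emph{The graph.} For each $i\le U$, take a complete $b$-ary tree of height $r$ whose nodes of height $0$ are the cells $(i,1),\dots,(i,Q)$. We call its other nodes \emph{gates}. The children of a gate have \emph{positions} $1,\dots,b$, and the root has position $1$. Replace the edge from a node of height $e$ to its parent by $b^e$ paths of length two, and call their middle nodes \emph{relays}. A relay has degree $3$. A gate of height $e$ has degree $2b^e+1$, except for the root, which has degree $Q+1$. In total, $n+k=O(rUQ)$.

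The nodes form consecutive strata: leaves, columns, cells, relays, gates of height $1$, relays, and so on. Every edge other than a loop joins two consecutive strata. Split $\R^F$ into three parts, each indexed by $\mathcal P$. A node of stratum $s$ reads only part $(s-1)\bmod3$ of its input, and writes only to part $s\bmod3$. Its value thus depends only on its neighbors in the stratum below. The fixed point is obtained by evaluating the strata in order, and we describe each map on the parts that it reads and writes.

\emph{The hidden symbols.} Independently for each tree and round, give the root a uniform symbol in $\mathbb F_q$. A gate with symbol $\sigma$ draws a uniform $\pi\in\mathcal P$ with $\pi(0)=\sigma$, and gives its child in position $j$ the symbol $\pi(j)$. We encode a position $j$ and a symbol $\sigma$ by the vector $E(j,\sigma)\in\{0,1\}^{\mathcal P}$ with
\[
E(j,\sigma)_\pi=\one[\pi(j)=\sigma].
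\]

\emph{The maps.} The leaves write the constants $0$ and $\one$. Columns and relays multiply their input by $\lambda$. At the end of round $t$, every cell reads $t\delta\one$, where $\delta=\lambda/(3(2U+1))$. Put $\eta_e=c^e\lambda\delta$. We choose the remaining maps so that a tree node of height $e$, position $j$ and current symbol $\sigma$ writes $\eta_eE(j,\sigma)$.

A cell uses only the first coordinate that it reads. At the points $t\delta$ it takes the required values. It interpolates linearly between them and is constant outside $[\delta,U\delta]$. This map is $\lambda$-Lipschitz, and each evaluation depends on at most two symbols of the cell.

Now consider a gate of height $e$, position $j$ and degree $d\le3b^e$, whose polynomial in this round is $\pi^*$. By induction, it reads
\[
y=\frac{\mu}{b}\sum_{j'=1}^bE(j',\pi^*(j')),\qquad\text{where }\mu=\frac{\lambda\eta_{e-1}b^e}{3d}\ge\frac{\lambda\eta_{e-1}}9 .
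\]
Two distinct polynomials in $\mathcal P$ agree in at most $b/2$ points. Hence $y_{\pi^*}=\mu$, and $y_\pi\le\mu/2$ for all $\pi\ne\pi^*$. Define
\[
g(y)_{\pi'}=\max_{\pi:\ \pi(0)=\pi'(j)}\ \min\big\{\eta_e,\ \lambda\max\{0,\,y_\pi-\mu/2\}\big\}.
\]
This map is $\lambda$-Lipschitz in $\ell_\infty$, vanishes at $0$, and does not depend on the hidden symbols. Since $\lambda\mu/2\ge\eta_e$, the gate writes $\eta_eE(j,\pi^*(0))$, as required. All nodes satisfy $\|f_v(0)\|\le2$.

We have $\eta_r\ge2c^{r+1}/U$. So two different root symbols give unscaled root values at distance at least $Q^{1-\beta}\eta_r\ge4$. An output with error at most $1$ therefore determines the root symbol.

\emph{Counting evaluations.} Fix a tree, a round, and a set of revealed cell symbols. Call a cell \emph{exposed} if its symbol is revealed, and call a gate \emph{exposed} if more than $b/2$ of its children are exposed. An exposed root requires at least $(b/2)^r$ revealed symbols.

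We claim that, for an unexposed node, the distribution of the revealed symbols below it does not depend on its own symbol. This is clear for cells. For a gate, the subtrees of the children are independent given their symbols. By induction, only the symbols of the exposed children matter. These are values of $\pi$ at no more than $b/2$ nonzero points, and such values are independent and uniform given $\pi(0)$. This proves the claim.

Fix the random bits of the algorithm. Any given history of evaluations occurs exactly when a fixed set of cell symbols takes fixed values. So if the history leaves the root unexposed, the root symbol is still uniform, and the output is correct with probability at most $1/q\le1/3$. For each of the $U^2$ pairs of a tree and a round, the root is therefore exposed with probability at least $1/3$. The expected number of evaluations is at least $U^2(b/2)^r/6$. For some choice of the symbols, the cost is thus
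\[
\Omega\Big(\frac{U}{r\,2^r}\Big)=\Omega\big(Q^{1-\beta}(c/4)^r\big)=\Omega\big(\Delta^{1-\beta-\gamma}\big).\qedhere
\]
\end{proof}

\end{document}
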